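# Exact dimension reduction for polynomial links by iterated residual Hessian directions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The influence of an observation on a principal Hessian direction is unbounded, and it grows as that direction becomes weaker. We show that both defects can be removed when the link is a polynomial. Suppose that the response is an unknown polynomial of degree at most $D$ in at most $K$ linear combinations of $p$ predictors. An iterated form of the residual-based method converges geometrically to the exact regression function from $e^{CK}p$ observations, and for fixed $K$ and $D$ each iteration takes polynomial time. One random design serves all such functions, however weak some of their directions may be. A fraction $e^{-CK}$ of arbitrary observations has no influence on the limit, and errors of size $\sigma$ in the other responses cause an error of order $\sigma$. In place of normality we assume bounded second moments and a quadratic bound on the Kullback–Leibler divergence under translation. The constant $C$ depends only on these bounds and on $D$. For a quartic link and non-normal predictors in this class, we prove that low-degree polynomial tests need $e^{cK}p$ observations.

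## 1. Introduction

Sufficient dimension reduction replaces a $p$-dimensional predictor $X$ by the few linear combinations on which a response $Y$ depends. We study the multiple-index model

$$Y=f(X)+\varepsilon,\qquad f(x)=q(B^\top x),\tag{1}$$

in which the $p\times K$ matrix $B$ and the link $q$ are both unknown. When $K$ is minimal, the columns of $B$ span the effective dimension reduction (e.d.r.) space $\mathcal S$.

Li [20] proposed estimating $\mathcal S$ by principal Hessian directions (pHd), computed either from the response or from its least squares residual. Cook [6] argued for the residual-based version when there is a linear trend, and Lue [21] studied trimming. Prendergast and Smith [22] derived the influence of an observation on each version. For both, the influence is unbounded, is divided by the eigenvalue of the direction being estimated, and is nonzero even for typical observations without error. They called for robust forms of the two methods.

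These findings raise a basic question. If the data determine $\mathcal S$ exactly, can a computationally feasible method find it from a number of observations proportional to $p$, unaffected by weak directions, bad observations and non-normal predictors?

For quadratic links and normal predictors, convex programming gives exact recovery from order $p$ observations, uniformly over the signal (Candès and Li [2], Cai and Zhang [1]). For higher degrees the closest result is that of Chen and Meka [4]. With standard normal predictors and exact responses, they reach accuracy $\epsilon$ from order $p(\log p)^{O(D)}\log^2(1/\epsilon)$ observations. They require a nondegenerate link, and their constant depends on its condition number. Damian, Lee and Bruna [7] obtain order $p/\epsilon^2$ for normal predictors, with a constant that depends on the polynomial. Diakonikolas *et al.* [13; 14] allow corrupted responses, with sample sizes that grow with the accuracy required, and [15] treats log-concave predictors. Das, Chatterjee and Batra [8] allow corrupted observations for a class of single-index models.

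Our main result, Theorem 4.1, answers the question for all polynomial links under Condition 3.1 on the predictors. The sample size is $e^{CK}p$. It involves no logarithm of $p$, no condition number and no target accuracy. To our knowledge, a polynomial-time guarantee of this kind is new for degrees above two, even for standard normal predictors and uncontaminated data. Theorem 5.1 shows that, for low-degree tests and this class of predictor distributions, the exponential dependence on $K$ cannot be avoided.

Several ingredients come from earlier work. Selecting observations with large responses or residuals is the idea of [3; 4], and enlarging a subspace in stages is used in [3; 7; 13; 14]. Reweighting to control a second moment matrix, and the use of Gaussian projections to analyze it, come from robust estimation [5; 11; 23]. We combine these with the fact that a single sample contains a well-conditioned part of every moderate translate of the predictor distribution (Lemma A.2). This takes the place of Stein's Lemma and holds for all residual functions at once.

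## 2. Residual-based principal Hessian directions

Throughout, $|x|$ is the Euclidean norm and $P_V$ is the orthogonal projection onto a subspace $V$. For $X\sim N_p(0,I)$, residual-based pHd uses the eigenvectors $\gamma_k$, with nonzero eigenvalues $\lambda_k$, of $E\{r(Y,X)XX^\top\}$, where $r$ is the least squares residual. Contamination at $(y_0,x_0)$ rotates the $k$th direction away from $\mathcal S$. By Theorem 4.1 of [22], the sine of the angle increases at the rate

$$\mathrm{RIS}_k=\frac{|r(y_0,x_0)-\lambda_k|\;|\gamma_k^\top x_0|\;|(I-P_{\mathcal S})x_0|}{|\lambda_k|}.\tag{2}$$

*Example* 2.1. Let $f(x)=x_1^2+\epsilon x_2^2$ with $\epsilon>0$ small, and let there be no error term. The least squares slope is zero and $\lambda_2=2\epsilon$. By (2), a typical observation has influence of order $\sqrt p/\epsilon$ on the second direction. The strong direction acts as noise for the weak one.

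This suggests subtracting the whole current fit, and not only a linear one. If $f$ and the fit are polynomials in $K$ directions each, their difference is a polynomial in at most $2K$ directions. A procedure that estimates every such polynomial to a fixed *relative* accuracy can therefore be applied again and again.

There are three obstacles. The average Hessian of the difference may vanish. Without normality, the eigenvectors of a moment matrix need not lie in $\mathcal S$. Finally, the difference depends on the sample, so reusing that sample requires a guarantee that is uniform over polynomials.

## 3. Polynomial links and perturbed samples

Fix positive integers $K$ and $D$. For a polynomial $h$ on $\mathbb R^p$, let $S(h)$ be the span of its gradients. This is the smallest subspace $S$ for which $h=h\circ P_S$. Let $\mathcal P_k$ be the set of polynomials of degree at most $D$ with $\dim S(h)\le k$. We assume that $f\in\mathcal P_K$ and write $\mathcal S=S(f)$, so $K$ and $D$ need only be upper bounds. Errors are measured by

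$$\|h\|=\max_{|x|\le\sqrt K}|h(x)|.$$

The radius $\sqrt K$ is the typical length of $K$ standardized predictors.

**Condition 3.1.** *There is a constant $\Lambda\ge1$ such that, for $X\sim F$ and every $a\in\mathbb R^p$,*

$$E(a^\top X)^2\le\Lambda^2|a|^2\qquad\text{and}\qquad \mathrm{KL}(F_a\,\|\,F)\le\Lambda^2|a|^2,$$

*where $F_a$ is the distribution of $X+a$ and $\mathrm{KL}$ is the Kullback–Leibler divergence.*

*Remark* 3.1. The divergence is additive over independent coordinates, is jointly convex, and decreases under convolution. Hence Condition 3.1 holds, with $\Lambda$ free of $p$, for:

i) normal distributions with bounded $|\mu|$ and covariance eigenvalues bounded away from zero and infinity;

ii) independent standard logistic or Laplace coordinates;

iii) the standard multivariate $t$ distribution with a fixed number of degrees of freedom greater than two;

iv) $W+G$, where $G\sim N_p(0,\kappa^2I)$ for a fixed $\kappa>0$ and $W$ is any independent vector with $E(WW^\top)$ bounded in operator norm;

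v) mixtures of distributions that satisfy the condition with a common $\Lambda$.

No linearity or constant variance condition is imposed. Bounded and discrete predictors are excluded.

**Definition 3.1.** *Let $X_1,\dots,X_N$ be independent draws from $F$. A data set $\{(y_i,x_i):i=1,\dots,n\}$ is $(f,\sigma,\eta)$-admissible if*

*i) its predictors include all but at most $\eta N$ of the $N$ draws, and*

*ii) $|y_i-f(x_i)|\le\sigma$ for all but at most $\eta N$ indices $i$.*

This covers the replacement of $\eta N$ observations by arbitrary points of $\mathbb R^{p+1}$. It also allows any number of additional observations at arbitrary predictor values, provided that they follow the model to within $\sigma$. All of these changes may be made after the draws have been inspected.

## 4. Recovery of the e.d.r. space

### 4.1. The estimator

The estimator is given $K$, $D$, $\Lambda$, $N$ and the data. It is not told $F$, $\sigma$, or which observations are the original draws. It uses constants $c_0,C_1,C_2,\rho,\delta,L$ that depend only on $D$ and $\Lambda$, and a fraction $\alpha=e^{-O(K)}$. Their values are listed in Appendix A.1.

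For residuals $r\in\mathbb R^n$, a threshold $b$ and a subspace $V$, let $\mathcal H(r,b,V)$ be the convex program

$$\text{minimize}\quad\lambda_{\max}\Big(\sum_{i=1}^n w_ix_ix_i^\top-Q\Big)\tag{3}$$

over weights $w$ and symmetric matrices $Q$ that satisfy

$$\sum_iw_i=1,\qquad 0\le w_i\le\frac1{\alpha N},\qquad w_i=0\ \text{ if }|r_i|<b,$$

$$Q\succeq0,\qquad \operatorname{tr}(P_VQ)\le2K,\qquad \operatorname{tr}Q\le2L^2K.$$

We compute a feasible pair whose value is within $\rho^2$ of the minimum. The program *succeeds* if this pair has value at most $3\rho^2$. It fails otherwise, or if there is no feasible pair. In particular, it succeeds whenever the minimum is at most $2\rho^2$.

The sum in (3) is the pHd moment matrix, with the residuals replaced by weights on the observations that are fitted worst. The matrix $Q$ records its excess over a fixed background level. The bound on $\operatorname{tr}(P_VQ)$ asks that these observations look ordinary in the directions already found.

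Define the *residual scale* $\nu(r)$ as the largest $b\in\{|r_1|,\dots,|r_n|\}$ for which $\mathcal H(r,b,\mathbb R^p)$ succeeds, and as zero if there is none. Write $r(\varphi)$ for the vector of residuals $y_i-\varphi(x_i)$.

Set $f_0=0$. Given $f_t\in\mathcal P_K$, obtain $f_{t+1}$ as follows.

1. Put $s=\nu\{r(f_t)\}$ and $V=S(f_t)$.
2. Run $\mathcal H\{r(f_t),C_2s,V\}$. If it succeeds, enlarge $V$ by the eigenvectors of $(I-P_V)Q(I-P_V)$ with eigenvalues above $1/2$, and repeat. Stop at the first failure, or after $\lceil4KL^2\rceil$ rounds.
3. Form a finite list of members of $\mathcal P_K$ that includes $f_t$ and comes within $\delta s/(2C_1)$ of every $\varphi\in\mathcal P_K$ with $S(\varphi)\subseteq V$ and $\|\varphi-f_t\|\le2s/c_0$. Let $f_{t+1}$ be a member of the list with the smallest residual scale.

The list in Step 3 is constructed in Appendix A.5. Its length does not depend on $p$.

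### 4.2. Exactness and sensitivity

Running times refer to real arithmetic, with symmetric eigendecomposition counted as an operation of polynomial cost. The next theorem is proved in Appendix A.1–A.5.

**Theorem 4.1.** *For every $D$ and $\Lambda$ there is a constant $C$ with the following property. Let $F$ satisfy Condition 3.1, let $N\ge e^{CK}p$ and put $\eta=e^{-CK}$. With probability at least $1-e^{-p}$ over $X_1,\dots,X_N$, the bound*

$$\|f_t-f\|\le\max\{2^{-t}\|f\|,\ C\sigma\},\qquad t=0,1,2,\dots,\tag{4}$$

*holds simultaneously for every $f\in\mathcal P_K$, every $\sigma\ge0$ and every $(f,\sigma,\eta)$-admissible data set. Each iteration takes time at most $\exp(CK^{2D+1})$ times a polynomial, of absolute degree, in $n$ and $\log(2+\max_i|x_i|)$.*

*Remark* 4.1. The orders in $p$ and $\sigma$ are the best possible. Fewer than $p$ observations do not determine even a linear function. The responses $f(x_i)+\sigma$ are admissible for both $f$ and $f+2\sigma$, so every estimator errs by at least $\sigma$ for one of the two.

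For a unit vector $\gamma\in\mathcal S$, define its strength by

$$\omega(\gamma)=\min\{\sqrt K\,\|\partial_vf\|:v^\top\gamma=1\},$$

where $\partial_vf=v^\top\nabla f$. The strength is positive, because $\partial_vf$ depends only on $P_{\mathcal S}v$ and $v\mapsto\|\partial_vf\|$ is a norm on $\mathcal S$. The two corollaries below are proved in Appendix A.6.

**Corollary 4.1.** *On the event of Theorem 4.1, and for every $(f,\sigma,\eta)$-admissible data set, the angle $\theta_t$ between $\gamma$ and $S(f_t)$ satisfies*

$$\sin\theta_t\le\frac{D^2\max\{2^{-t}\|f\|,\ C\sigma\}}{\omega(\gamma)}.$$

*If $\sigma=0$, then $f_t\to f$ and the limiting estimate $S(\lim_tf_t)$ equals $\mathcal S$. Hence no deletion or alteration of observations that leaves the data $(f,0,\eta)$-admissible has any influence on this estimate.*

In Example 2.1, with $K=2$, the second direction has strength $4\epsilon$. Its weakness therefore costs about $\log_2(1/\epsilon)$ additional iterations and no additional observations.

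The setting of [22] is that of normal predictors with arbitrary mean and covariance. It is reached by a preliminary standardization.

**Corollary 4.2.** *Let $X\sim N_p(\mu,\Sigma)$, with $\mu$ and the nonsingular $\Sigma$ unknown. Standardize the predictors by the sample mean and covariance of $100p+1$ further uncontaminated draws of $X$. With probability at least $1-3e^{-p}$, the conclusions of Theorem 4.1 hold in the standardized coordinates with $\Lambda=2$. Moreover, for a new draw $X$,*

$$\big[E_X\{f_t(X)-f(X)\}^2\big]^{1/2}\le C'\|f_t-f\|,$$

*where $C'$ depends only on $D$.*

*Example* 4.1. Let $T$ be a $p_1\times\dots\times p_D$ tensor with multilinear ranks $k_1,\dots,k_D$. The rank-one measurement $\langle T,a_1\otimes\dots\otimes a_D\rangle$ is a polynomial of degree $D$ in $x=(a_1,\dots,a_D)$, and it depends on $K=\sum_jk_j$ directions. By Theorem 4.1, $e^{CK}\sum_jp_j$ measurements with independent standard normal $a_j$ suffice to recover all such tensors at a geometric rate. No assumption on conditioning or incoherence is needed, and a fraction $e^{-CK}$ of the measurements may be wrong.

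*Remark* 4.2. There is a computational obstacle to extending the theorem even to rational links. Let $X$ be standard normal, let $K=2$, and let $Y=\cos(2m\phi)$, where $\phi$ is the polar angle of $B^\top X$ and $B$ has orthonormal columns. Given $Y$, the radius keeps its distribution and the angle is invariant under rotation by $\pi/m$. All conditional moments of order below $2m$ are therefore those of the normal distribution. By the lower bound of [7], low-degree tests then need $p^{m-o(1)}$ observations.

## 5. Dependence on the number of directions

We now ask whether the factor $e^{CK}$ is needed. We use the low-degree framework (see [19]), which measures the power of statistics that are polynomials of limited degree. Bounds in this framework are standard evidence of computational difficulty, but they do not cover all algorithms. As in [7; 16], we hide a subspace by matching moments.

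Let $K$ be even and let $Z=(Z',Z'')$ take values in $\mathbb R^{K/2}\times\mathbb R^{K/2}$. For $B$ with $K$ orthonormal columns and an independent $G\sim N_p(0,I)$, put

$$X=BZ+(I-BB^\top)G,\qquad Y=(|Z'|^2-|Z''|^2)^2.\tag{5}$$

This is model (1) with a quartic link and no error term. Under $\mathbb P_1$, we draw $B$ uniformly and then take $N$ independent observations from (5). Under $\mathbb P_0$, the responses have the same distribution, but the predictors are standard normal and independent of them.

Any method of exact recovery distinguishes the two hypotheses, since it predicts a withheld response under $\mathbb P_1$ and cannot do so under $\mathbb P_0$. We say that a statistic has *degree $m$* if it is a polynomial of degree at most $m$ in the predictors, with coefficients that are arbitrary square-integrable functions of the responses. The following result is proved in Appendix A.7.

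**Theorem 5.1.** *There are absolute constants $c>0$ and $K_0$ such that, for every even $K\ge K_0$, some distribution of $Z$ has the following properties. The predictor in (5) satisfies Condition 3.1 with $\Lambda=2$ for every $B$. Moreover, as $p\to\infty$ with $K$ fixed:*

*i) If $N\le e^{cK}p$ and $m=o(p^{1/2})$, then for all large $p$ every statistic $T$ of degree $m$ satisfies*

$$|E_1T-E_0T|\le2\{\operatorname{var}_0(T)\}^{1/2}.\tag{6}$$

*ii) There is an event for $Z$, of probability at least $1-e^{-cK}$, such that if $Z$ is conditioned on this event in both hypotheses, then (6) holds for all large $p$ whenever $Nm^2=o(p^2)$.*

Part i) matches the form $e^{CK}p$ of the sample size in Theorem 4.1. Part ii) matches the form of the tolerated fraction $\eta$: after a fraction $e^{-cK}$ of the observations has been deleted, tests of logarithmic degree need nearly $p^2$ observations.

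## 6. Conclusion

For polynomial links, residual-based pHd can be iterated to exactness on a single sample of size proportional to $p$. Under Condition 3.1, the sample size does not depend on the strength of any direction. When the remaining responses are exact, a fixed fraction of arbitrary observations has no influence on the limit.

The results have three limitations. The constants are large and Step 3 is an exhaustive search in bounded dimension, so the estimator is not yet a practical procedure. The bound (4) is optimal for arbitrary errors, but it does not gain from averaging independent errors and so does not give consistency at a fixed noise level. Finally, Theorem 5.1 uses non-normal predictors, and we have not determined the best dependence on $K$ under exact normality.

## Appendix A: Technical details

### A.1. Preliminaries

In A.1–A.6, $C$ denotes a constant that depends only on $D$ and $\Lambda$ and may change from line to line.

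A univariate polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ is bounded by $(2R)^D$ on $[-R,R]$ for $R\ge1$. This is Chebyshev's growth inequality. Applying it along lines through the origin gives, for every $h$ of degree at most $D$ and every $R\ge1$,

$$|P_{S(h)}x|\le R\sqrt K\quad\Longrightarrow\quad|h(x)|\le(2R)^D\|h\|.\tag{7}$$

By Lagrange interpolation there is a constant $\kappa_D$ such that every univariate polynomial $\phi$ of degree at most $D$ satisfies

$$\ell\,|\phi'(0)|\le\kappa_D\max_{0\le j\le D}|\phi(j\ell/D)|\qquad(\ell>0).\tag{8}$$

The constants of the estimator are defined, in order, by

$$M=(2+4\Lambda)^D,\qquad M'=(D+1)(1+M)^D,\qquad c_0=\frac1{4MM'},\qquad c_1=\frac{c_0}{D+1},$$

$$\rho^2=\frac{16\Lambda^2}{c_1},\qquad R_0^2=12\rho^2+16,\qquad C_1=(2R_0)^D,\qquad C_2=\frac{6C_1}{c_0},\qquad\tau=\frac{13C_1^2}{c_0},$$

$$\delta=\frac{c_0}{8C_1},\qquad L=1+\frac{\kappa_D\tau}{c_0\delta},\qquad\alpha=\frac14\exp\Big\{-\frac{2(\Lambda^2L^2K+1)}{c_1}\Big\}.$$

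Only $\alpha$ depends on $K$. We take the constant in Theorem 4.1 large enough that $\eta\le\alpha/2$.

### A.2. Translates of the predictor distribution

**Lemma A.1.** *For every $h\in\mathcal P_{2K}$ there is a vector $a$ with $|a|\le\sqrt K$ and*

$$\Pr\{|h(X+a)|\ge c_0\|h\|\}\ge c_0.$$

*Proof.* We may assume $h\ne0$. Let $S=S(h)$ and $\mathcal A=\{|P_SX|\le2\Lambda\sqrt K\}$. Since $E|P_SX|^2\le2K\Lambda^2$, we have $\Pr(\mathcal A)\ge1/2$.

On the space of polynomials $\varphi$ of degree at most $D$ with $S(\varphi)\subseteq S$, define

$$(\mathcal T\varphi)(a)=E\{\varphi(X+a)\mid\mathcal A\}.$$

By (7), $|\varphi(X+a)|\le M\|\varphi\|$ on $\mathcal A$ whenever $|a|\le\sqrt K$. Thus $\mathcal T$ has operator norm at most $M$. The operator $I-\mathcal T$ lowers the degree and annihilates constants. Hence $\mathcal T^{-1}=\sum_{j=0}^D(I-\mathcal T)^j$, which has norm at most $M'$.

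It follows that $E\{|h(X+a)|\mid\mathcal A\}\ge\|h\|/M'$ for some $|a|\le\sqrt K$. Since $|h(X+a)|\le M\|h\|$ on $\mathcal A$,

$$\Pr\Big\{|h(X+a)|\ge\frac{\|h\|}{2M'}\;\Big|\;\mathcal A\Big\}\ge\frac1{2MM'}.$$

Multiplying by $\Pr(\mathcal A)$ completes the proof. ∎

The next lemma is the only place where the randomness of the sample is used. It is essential that $\rho$ does not depend on $L$.

**Lemma A.2.** *If $N\ge e^{CK}p$, the following holds with probability at least $1-e^{-p}$. Let $h\in\mathcal P_{2K}$, $b\ge0$ and $|a|\le L\sqrt K$ be any choices for which*

$$\Pr\{|h(X+a)|\ge b\}\ge c_1,$$

*and let $\mathcal I\subseteq\{1,\dots,N\}$ omit at most $\alpha N$ indices. Then there is a probability vector $w$, supported on $\{i\in\mathcal I:|h(X_i)|\ge b\}$, with $w_i\le1/(\alpha N)$ and*

$$\sum_iw_iX_iX_i^\top\preceq2\rho^2I+2aa^\top.\tag{9}$$

*Proof.* Let $\ell=\lceil4\log(4/\alpha)\rceil$, so that $\ell\le CK$. Consider the class of sets

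$$\mathcal E=\{x:|h(x)|\ge b,\ |\Gamma^\top(x-a)|^2\le\rho^2/4\},$$

indexed by $h\in\mathcal P_{2K}$, $b\in\mathbb R$, $a\in\mathbb R^p$ and $\Gamma\in\mathbb R^{p\times\ell}$.

Goldberg and Jerrum [17] show that a class defined by a Boolean formula in $s$ polynomial inequalities of degree at most $d$, with $k$ real parameters, has VC dimension at most $2k\log_2(8eds)$. Write $h$ as a polynomial in $2K$ linear forms. Then $s=3$, $d\le\max(2D+1,4)$ and $k\le CK^Dp$, so our class has VC dimension $v\le CK^Dp$.

The expected largest difference between sample frequency and probability over such a class is at most an absolute constant times $(v/N)^{1/2}$ (see [12]). For $N\ge e^{CK}p$ this is at most $\alpha/2$. By the bounded differences inequality, all frequencies are within $\alpha$ of their probabilities, except on an event of probability at most $\exp(-\alpha^2N/2)\le e^{-p}$. We work outside that event.

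Let $h$, $b$ and $a$ be as in the statement, and suppose that $\operatorname{tr}(\Gamma\Gamma^\top)\le2$. Markov's inequality gives

$$F_a(\mathcal E)\ge c_1-8\Lambda^2/\rho^2=c_1/2.$$

The data processing inequality gives

$$F_a(\mathcal E)\log\{1/F(\mathcal E)\}\le\mathrm{KL}(F_a\|F)+\log2\le\Lambda^2L^2K+1.$$

Therefore $F(\mathcal E)\ge4\alpha$, and $\mathcal E$ contains at least $3\alpha N$ of the draws.

Now fix $\Omega\succeq0$ with trace one, and put $d_i=(X_i-a)^\top\Omega(X_i-a)$. Let $\Gamma$ have independent $N_p(0,\Omega/\ell)$ columns. Then $|\Gamma^\top(X_i-a)|^2$ is distributed as $d_i\chi^2_\ell/\ell$, and

$$\Pr(\chi_\ell^2\le\ell/4)\le e^{-\ell/4}\le\alpha/4.$$

Call $i$ misleading if $d_i>\rho^2$ but $|\Gamma^\top(X_i-a)|^2\le\rho^2/4$. By Markov's inequality, there are more than $\alpha N$ misleading indices with probability at most $1/4$, and $\operatorname{tr}(\Gamma\Gamma^\top)>2$ with probability at most $1/2$. Some $\Gamma$ avoids both events. Consequently at least $2\alpha N$ indices have $|h(X_i)|\ge b$ and $d_i\le\rho^2$, and at least $\alpha N$ of these lie in $\mathcal I$.

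Let $\mathcal W$ be the compact convex set of probability vectors with the required support and upper bound. Equal weights on the indices just found belong to $\mathcal W$. As $\Omega$ was arbitrary,

$$\max_\Omega\ \min_{w\in\mathcal W}\ \sum_iw_i(X_i-a)^\top\Omega(X_i-a)\le\rho^2.$$

By the minimax theorem, some $w\in\mathcal W$ has $\sum_iw_i(X_i-a)(X_i-a)^\top\preceq\rho^2I$. Then (9) follows from $xx^\top\preceq2(x-a)(x-a)^\top+2aa^\top$. ∎

### A.3. Properties of the convex program

From here on we assume the event of Lemma A.2 and fix an $(f,\sigma,\eta)$-admissible data set. The remaining arguments for Theorem 4.1 are deterministic.

**Lemma A.3.** *Let $\varphi\in\mathcal P_K$, $h=f-\varphi$ and $r=r(\varphi)$.*

*i) Suppose that $|a|\le L\sqrt K$, $|P_Va|\le\sqrt K$, $b\ge0$ and $\Pr\{|h(X+a)|\ge b+\sigma\}\ge c_1$. Then the minimum of $\mathcal H(r,b,V)$ is at most $2\rho^2$, and so the program succeeds.*

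*ii) Suppose that $b>C_1\|h\|+\sigma$ and that $\mathcal H(r,b,V)$ succeeds. Then $Q_\perp=(I-P_V)Q(I-P_V)$ satisfies $\operatorname{tr}(P_{S(h)}Q_\perp)>2K$.*

*iii) The residual scale satisfies*

$$c_0\|h\|-\sigma\le\nu(r)\le C_1\|h\|+\sigma.\tag{10}$$

*Proof.* Note that $h\in\mathcal P_{2K}$.

i) Let $\mathcal I$ index the original draws that appear in the data with error at most $\sigma$. It omits at most $2\eta N\le\alpha N$ indices. Apply Lemma A.2 with threshold $b+\sigma$. The resulting weights are carried by observations with $|r_i|\ge b$. Together with $Q=2aa^\top$ they are feasible, and by (9) their value is at most $2\rho^2$.

ii) Write $P=P_{S(h)}$. Observations with error above $\sigma$ carry weight at most $\eta/\alpha\le1/2$. Every other observation with positive weight has $|h(x_i)|>C_1\|h\|$, and so $|Px_i|>R_0\sqrt K$ by (7). Since $P$ has rank at most $2K$,

$$6\rho^2K+8K=\tfrac12R_0^2K<\sum_iw_i|Px_i|^2\le6\rho^2K+\operatorname{tr}(PQ).$$

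Thus $\operatorname{tr}(PQ)>8K$. On the other hand, $Q\succeq0$ implies $Q\preceq2P_VQP_V+2Q_\perp$. Hence $\operatorname{tr}(PQ)\le4K+2\operatorname{tr}(PQ_\perp)$, which proves the claim.

iii) When $V=\mathbb R^p$ we have $Q_\perp=0$, so ii) gives the upper bound. For the lower bound we may assume that $b=c_0\|h\|-\sigma$ is positive. By Lemma A.1 and i), the minimum of $\mathcal H(r,b,\mathbb R^p)$ is at most $2\rho^2$. The program is unchanged when $b$ is raised to the smallest $|r_i|$ that is at least $b$. Hence $\nu(r)\ge b$. ∎

### A.4. Proof of the error bound in Theorem 4.1

Let $g=f-f_t$. Since $f_{t+1}$ has the smallest residual scale in the list of Step 3, (10) shows that every $\varphi$ in that list satisfies

$$\|f_{t+1}-f\|\le\frac{C_1\|\varphi-f\|+2\sigma}{c_0}.\tag{11}$$

If $\|g\|\le8\sigma/c_0$, then the choice $\varphi=f_t$ gives $\|f_{t+1}-f\|\le C\sigma$. We show that otherwise $\|f_{t+1}-f\|\le\|g\|/2$. The bound (4) then follows by induction.

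Suppose that $\|g\|>8\sigma/c_0$. By (10),

$$c_0\|g\|/2\le s\le2C_1\|g\|.\tag{12}$$

The threshold $b=C_2s$ therefore satisfies

$$b>C_1\|g\|+\sigma\qquad\text{and}\qquad b+\sigma\le\tau\|g\|.\tag{13}$$

*Step 2 ends with a failure.* Write $P=P_{S(g)}$. In a successful round, Lemma A.3 ii) and (13) give $\operatorname{tr}(PQ_\perp)>2K$. The eigenvalues of $Q_\perp$ that are at most $1/2$ contribute at most $K$ to this trace. The others are at most $2L^2K$, and their eigenvectors span a space $V'$ orthogonal to $V$. Hence

$$\operatorname{tr}(PP_{V'})>\frac1{2L^2}.$$

Each successful round thus increases $\operatorname{tr}(PP_V)$ by more than $1/(2L^2)$. This trace never exceeds $2K$, so fewer than $4KL^2$ rounds succeed.

*The final subspace satisfies $\|g-g\circ P_V\|\le\delta\|g\|$.* Suppose not. Then $|g(x)-g(P_Vx)|>\delta\|g\|$ for some $|x|\le\sqrt K$. The segment from $P_Vx$ to $x$ lies in the ball of radius $\sqrt K$ and has length at most $\sqrt K$. By the mean value theorem, its unit direction $u$, which is orthogonal to $V$, satisfies

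$$\|\partial_ug\|>\delta\|g\|/\sqrt K.$$

Apply Lemma A.1 to $\partial_ug\in\mathcal P_{2K}$. It gives $a_0$ with $|a_0|\le\sqrt K$ such that, with probability at least $c_0$,

$$|\partial_ug(X+a_0)|\ge c_0\delta\|g\|/\sqrt K.$$

Put $a_j=a_0+(j/D)(L-1)\sqrt K\,u$ for $0\le j\le D$. On the same event, (8) applied along the line through $X+a_0$ in direction $u$ gives

$$\max_j|g(X+a_j)|\ge\frac{(L-1)c_0\delta}{\kappa_D}\|g\|=\tau\|g\|.$$

Hence $\Pr\{|g(X+a_j)|\ge\tau\|g\|\}\ge c_1$ for some $j$. Also $|a_j|\le L\sqrt K$ and $|P_Va_j|=|P_Va_0|\le\sqrt K$. By (13) and Lemma A.3 i), the last round of Step 2 succeeds. This is a contradiction.

*The error is halved.* Let $f^*=f\circ P_V$. Then $f^*\in\mathcal P_K$ and $S(f^*)\subseteq V$. Since $S(f_t)\subseteq V$, we have $f^*=f_t+g\circ P_V$. Therefore

$$\|f^*-f\|\le\delta\|g\|,\qquad\|f^*-f_t\|\le\|g\|\le2s/c_0.$$

The list in Step 3 contains some $\varphi$ within $\delta s/(2C_1)$ of $f^*$. By (12), $\|\varphi-f\|\le2\delta\|g\|$. Now (11) gives

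$$\|f_{t+1}-f\|\le\frac{2C_1\delta}{c_0}\|g\|+\frac{2\sigma}{c_0}\le\frac{\|g\|}4+\frac{\|g\|}4.\qquad∎$$

### A.5. The list in Step 3 and the running time

Each round of Step 2 adds at most $4L^2K$ vectors, so $d=\dim V\le CK^2$. If $s=0$, the list $\{f_t\}$ suffices. Otherwise we truncate the points of a grid, using the multilinear singular value decomposition [10].

Write a polynomial on $V$ as

$$\psi(x)=\sum_{j=0}^D\langle T_j,(x/\sqrt K)^{\otimes j}\rangle,$$

with symmetric tensors $T_j$. Put $|\psi|_F^2=\sum_j|T_j|_F^2$, where $|\cdot|_F$ is the Frobenius norm. Then

$$(D+1)^{-1/2}\|\psi\|\le|\psi|_F\le C(d+1)^{D/2}\|\psi\|.\tag{14}$$

The first inequality is Cauchy–Schwarz. For the second, interpolation along lines bounds each homogeneous part by $C\|\psi\|$, and polarization then bounds each entry of $T_j$.

For $j\ge1$, let $A_j$ be the $d\times d^{j-1}$ unfolding of $T_j$. Let $U$ be spanned by $\min(K,d)$ leading eigenvectors of $\sum_jA_jA_j^\top$, so that $\psi\circ P_U\in\mathcal P_K$. For any $\varphi\in\mathcal P_K$ with $S(\varphi)\subseteq V$,

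$$|\psi-\psi\circ P_U|_F^2\le D\sum_j|(I-P_U)A_j|_F^2\le D\sum_j|(I-P_{S(\varphi)})A_j|_F^2\le D\,|\psi-\varphi|_F^2.$$

The first step projects one tensor index at a time. The second uses the optimality of $U$. The third holds because $I-P_{S(\varphi)}$ annihilates the unfoldings of $\varphi$. Consequently

$$|\psi\circ P_U-\varphi|_F\le(1+\sqrt D)\,|\psi-\varphi|_F.$$

By (14), the polynomials to be approximated in Step 3 lie in an $|\cdot|_F$-ball of radius $CK^Ds$ about $f_t$, in a space of dimension at most $CK^{2D}$. Cover this ball by a cubic grid to within

$$\frac{\delta s}{2C_1(1+\sqrt D)\sqrt{D+1}},$$

and replace each grid point $\psi$ by its truncation $\psi\circ P_U$. Together with $f_t$, this is a list with the required property and at most $\exp(CK^{2D+1})$ members.

Each residual scale requires at most $n$ instances of (3). These are semidefinite programs over bounded sets, and they need only be solved to the fixed additive accuracy $\rho^2$. The ellipsoid method does this in time polynomial in $n$, $p$ and $\log(2+\max_i|x_i|)$. Each fit is stored as a basis and a polynomial in $K$ variables. Since $n\ge p$, the stated running time follows. This completes the proof of Theorem 4.1. ∎

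### A.6. Proofs of Corollaries 4.1 and 4.2

For Corollary 4.1, assume that $\sin\theta_t>0$ and put

$$v=(I-P_{S(f_t)})\gamma/\sin^2\theta_t.$$

Then $v^\top\gamma=1$, $|v|=1/\sin\theta_t$ and $\partial_vf_t=0$. Kellogg's inequality [18] states that a polynomial of degree $D$ bounded by one on the unit ball has gradient of length at most $D^2$ there. Hence

$$\omega(\gamma)\le\sqrt K\,\|\partial_v(f-f_t)\|\le D^2\|f-f_t\|/\sin\theta_t.$$

All the claims now follow from (4). ∎

For Corollary 4.2, the singular values of an $m\times p$ standard normal matrix with $m\ge p$ lie within $\sqrt p+z$ of $\sqrt m$, except with probability $2e^{-z^2/2}$ (see [9]). Take $m=100p$ and $z=2\sqrt p$, and apply Gaussian concentration to the sample mean as well. Except with probability $3e^{-2p}$, the eigenvalues of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ lie in $[0.49,1.69]$ and $|\Sigma^{-1/2}(\bar x-\mu)|\le0.3$.

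Conditionally on the preliminary draws, the standardized predictor is then normal, with mean of length below $1/2$ and covariance eigenvalues in $[1/2,3]$. Condition 3.1 holds with $\Lambda=2$. The class $\mathcal P_K$ is invariant under invertible affine maps, so Theorem 4.1 applies. The total failure probability is at most $3e^{-2p}+e^{-p}\le3e^{-p}$.

Finally, for $h=f_t-f$ the $2D$th moment of $|P_{S(h)}X|/\sqrt K$ is bounded in terms of $D$ alone. The prediction bound therefore follows from (7). ∎

### A.7. Proof of Theorem 5.1

In this section all constants are absolute. Let $k=K/2$ be large.

*The distribution of $Z$.* Let $Z'$ and $Z''$ be independent, each with density proportional to $\exp\{-\Phi(|z|^2)\}$ on $\mathbb R^k$. On $J=[k/2,3k/2]$ we set

$$\Phi(\xi)=\frac{(\xi-k)^2}{4k}+\Big(\frac k2-1\Big)\log\xi,$$

and outside $J$ we extend $\Phi$ linearly with a continuous derivative.

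The variable $\xi'=|Z'|^2$ has density proportional to $\xi^{k/2-1}e^{-\Phi(\xi)}$. On $J$ this function equals $\exp\{-(\xi-k)^2/(4k)\}$. Its logarithmic derivative is at least $1/4$ to the left of $J$ and at most $-1/4$ to the right. It is therefore at most $\exp(-|\xi-k|/8)$ outside $J$.

Put $\xi''=|Z''|^2$ and $\mathcal G=\{\xi'\in J,\ \xi''\in J\}$. The bounds on the density show that, for some $c>0$ and all large $K$,

$$E\xi'\le2k,\qquad Ee^{|Z|^2/K}\le C,\qquad E\big[\{1+(|Z|^2-K)^2\}\mathbf 1_{\mathcal G^c}\big]\le e^{-2cK}.\tag{15}$$

*Condition 3.1.* By symmetry and (15), $E(XX^\top)\preceq2I$. Direct calculation gives $\Phi'\le3/4$ everywhere and $\xi\Phi''(\xi)\le3/4$ almost everywhere. The Hessian of $\Phi(|z|^2)$ is $2\Phi'I+4\Phi''zz^\top\preceq(9/2)I$.

The density of $X$ is thus $e^{-U}$, where $U$ is even and $U(x)-(9/4)|x|^2$ is concave. Since $E\nabla U(X)=0$,

$$\mathrm{KL}(F_a\|F)=E\{U(X+a)-U(X)\}\le(9/4)|a|^2.$$

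Condition 3.1 therefore holds with $\Lambda=2$.

*Conditional moments.* Let $H_j(z)$ be the Hermite tensor of order $j$, normalized so that $|H_j(z)|_F^2$ is the sum of squares of the orthonormal Hermite polynomials of degree $j$. Put

$$\zeta_j(Y)=E\{H_j(Z)\mid Y\},\qquad v_j=E|\zeta_j(Y)|_F^2.$$

The distribution of $Z$ given $Y$ is invariant under orthogonal transformations of each half and under exchange of the halves. Hence $v_j=0$ for odd $j$, and $E(ZZ^\top\mid Y)$ is a multiple of the identity. The latter fact gives

$$v_2=\frac1{2K}E\big[\{E(|Z|^2-K\mid Y)\}^2\big].$$

On $\mathcal G$, the reflection $(\xi',\xi'')\mapsto(K-\xi',K-\xi'')$ preserves both the joint density and $Y$, and it reverses the sign of $|Z|^2-K$. Therefore

$$E\{(|Z|^2-K)\mathbf 1_{\mathcal G}\mid Y\}=0.$$

By Jensen's inequality and (15), $v_2\le e^{-2cK}$. If $Z$ is conditioned on $\mathcal G$, then $v_2=0$.

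For the higher orders, Mehler's formula gives

$$\sum_jt^j|H_j(z)|_F^2=(1-t^2)^{-K/2}\exp\{t|z|^2/(1+t)\}.$$

Taking $t=1/K$ and using (15) gives $v_j\le CK^j$. The same bound holds after conditioning on $\mathcal G$, because then $|Z|^2\le3K/2$.

*The low-degree bound.* Expand a statistic $T$ of degree $m$ in orthonormal Hermite polynomials of the predictors. The Cauchy–Schwarz inequality gives $|E_1T|^2\le\Delta\,E_0T^2$. Here $\Delta$ is the sum, over those polynomials $\pi$ of degree at most $m$, of $E[\{E_1(\pi\mid y_1,\dots,y_N)\}^2]$.

The responses are independent of $B$, and $E\{H_j(X)\mid Y,B\}=B^{\otimes j}\zeta_j(Y)$. With $\widetilde B$ an independent copy of $B$, it follows that

$$\Delta=E_{B,\widetilde B}\sum_{j_1+\dots+j_N\le m}\ \prod_{i=1}^NE_Y\big\langle B^{\otimes j_i}\zeta_{j_i},\widetilde B^{\otimes j_i}\zeta_{j_i}\big\rangle\le E\sum_{j_1+\dots+j_N\le m}\ \prod_{i=1}^Nv_{j_i}\vartheta^{j_i},$$

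where $\vartheta=|B^\top\widetilde B|_F$. Each entry of $B^\top\widetilde B$ is distributed as one coordinate of a uniform unit vector. Minkowski's inequality therefore gives $E\vartheta^j\le(K^2j/p)^{j/2}$ for even $j$.

Define coefficients $\beta_b$ by

$$\sum_{b\ge0}\beta_bs^b=\Big(1+C\sum_{i\ge2}K^{2i}s^i\Big)^N.$$

The series $(\sum_iv_{2i}s^i)^N$ is dominated, coefficient by coefficient, by $e^{Nv_2s}\sum_b\beta_bs^b$. For nonnegative integers $a,b$ with $2a+2b\le m$, the Cauchy–Schwarz inequality gives

$$E\vartheta^{2a+2b}\le(E\vartheta^{4a})^{1/2}(E\vartheta^{4b})^{1/2}\le\Big(\frac{4K^2a}p\Big)^a\Big(\frac{2K^2m}p\Big)^b.$$

Using $a^a/a!\le e^a$, we obtain

$$\Delta\le\Big\{\sum_{a\ge0}\Big(\frac{4eK^2Nv_2}p\Big)^a\Big\}\Big\{1+C\sum_{i\ge2}\Big(\frac{2K^4m}p\Big)^i\Big\}^N.$$

In both parts of the theorem $Nm^2=o(p^2)$, so the second factor tends to one. In part i), $4eK^2Nv_2/p\le4eK^2e^{-cK}\le1/2$ for $K\ge K_0$, and the first factor is at most two. In part ii) we condition on $\mathcal G$, and the first factor equals one. Thus $\Delta\le4$ for all large $p$. Applying this to $T-E_0T$ proves (6). ∎

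## References

[1] Cai, T. T. and Zhang, A. (2015). ROP: Matrix recovery via rank-one projections. *Ann. Statist.* **43**.

[2] Candès, E. J. and Li, X. (2014). Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.* **14**.

[3] Chen, S., Klivans, A. R. and Meka, R. (2021). Learning deep ReLU networks is fixed-parameter tractable. *Proc. FOCS*.

[4] Chen, S. and Meka, R. (2020). Learning polynomials of few relevant dimensions. *Proc. COLT*.

[5] Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *Proc. COLT*.

[6] Cook, R. D. (1998). Principal Hessian directions revisited. *J. Amer. Statist. Assoc.* **93**.

[7] Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

[8] Das, S., Chatterjee, S. and Batra, J. (2026). Convex basins in single-index model loss landscapes: Applications to robust recovery under strong adversarial corruption. arXiv:2605.29497.

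[9] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I.

[10] De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* **21**.

[11] Depersin, J. and Lecué, G. (2022). Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.* **50**.

[12] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

[13] Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[14] Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

[15] Diakonikolas, I., Kane, D. M. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

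[16] Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

[17] Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* **18**.

[18] Kellogg, O. D. (1928). On bounded polynomials in several variables. *Math. Z.* **27**.

[19] Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[20] Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *J. Amer. Statist. Assoc.* **87**.

[21] Lue, H.-H. (2001). A study of sensitivity analysis on the method of principal Hessian directions. *Comput. Statist.* **16**.

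[22] Prendergast, L. A. and Smith, J. A. (2007). Sensitivity of principal Hessian direction analysis. *Electron. J. Statist.* **1**.

[23] Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: A criterion for learning in the presence of arbitrary outliers. *Proc. ITCS*.
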